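# Fully Dynamic Winner Determination for Combinatorial and Multi-Unit Auctions

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study exact winner determination in an open-cry auction in which bids with arbitrary prices are placed and retracted online. The seller maintains an optimal allocation for each of the $M$ possible sub-supplies. Existing methods absorb a new independent (OR) bid in time about $M$, but this does not extend to retractions or to mutually exclusive (XOR) bids. When an allocation has at most $M^{o(1)}$ winners, we process every placement or retraction of an XOR bid deterministically in amortized time $M^{1+o(1)}$. For a combinatorial auction of $m$ distinct items with arbitrary valuations this gives $2^{m+O(\sqrt{m\log m})}$ per bid, in place of $3^m$. The base 2 is optimal for any algorithm that stores the table. For OR bids with any number of winners we give a randomized algorithm, correct with high probability against an oblivious adversary, with worst-case update time $\tilde O(M^{3/2})$. In particular, the exact 0-1 knapsack problem with capacity $N$ can be maintained under insertions and deletions in time $\tilde O(N^{3/2})$. All bounds suppress factors polylogarithmic in the number of bids and bidders.

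## 1. INTRODUCTION

An Internet auction must announce its current winners after every change in the bids. Solving the winner determination problem afresh each time is expensive, so the server needs information that it can update cheaply. For $N$ units of one item, Bassamboo, Gupta and Juneja (2001) identified this information. It consists of the winners of the smaller auctions for $q=1,\dots,N$ units, which together involve at most $N$ "potential winner bids". They assumed that bids are never retracted or modified. They closed by asking how to handle retraction, combinatorial auctions and general utility functions.

The same table of sub-auctions underlies later work on real-time bidder support. Adomavicius and Gupta (2005) update it in time $O(2^m)$ per new OR bid on $m$ distinct items. Adomavicius, Gupta and Yang (2019) treat identical units, and handle XOR bids by indexing sub-auctions by sets of bidders as well. The basic update is one step of Bellman's recursion, in which each entry becomes the larger of two numbers. The smaller number is lost, so the step cannot be undone when the bid is retracted. Nor can it safely be applied to a second bid from an XOR bidder, since the entry being extended may already contain her first.

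In this paper we address the three questions together. Let $M$ be the number of sub-supplies, so that $M=N+1$ for $N$ identical units and $M=2^m$ for $m$ distinct items.

- **Few winners, arbitrary valuations (Theorem 1).** If no allocation has more than $k$ bids, an XOR bid can be placed or retracted in deterministic amortized time $\tilde O\big(M\,2^{O(\sqrt{\log M\,\log(k\log M)})}\big)$. This is $M^{1+o(1)}$ when $k=M^{o(1)}$. It covers every combinatorial auction of distinct items, and every $N$-unit auction with $N^{o(1)}$ bidders. Vickrey payments are obtained within the same bound.
- **Any number of winners, OR bids (Theorem 2).** For every supply vector, a randomized algorithm has worst-case update time $\tilde O(M^{3/2})$. It is correct with high probability for any update sequence fixed in advance.

To our knowledge, the best previous bounds in terms of the supply alone come from recomputation. They are $3^m$ for distinct items, $N^2$ for identical units, and about $N^{1.834}$ for identical units with polynomially bounded integer prices (see Section 2.2). The dynamic knapsack algorithms of Eberle et al. (2021) and Henzinger et al. (2023) are much faster, but they are approximate. Hajiaghayi, Mittal and Seddighin (2027) study dynamic $(\min,+)$-convolution, which corresponds to two bidders.

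Our starting point is the consistency property of Bassamboo et al. (their Assumptions 2 and 3): each part of an optimal allocation is optimal for the supply that it uses. We use it to view a winner table as a relation with at most $M$ tuples. The table of a large group of bidders then lies inside the join of the tables of overlapping subgroups. By the inequality of Loomis and Whitney (1949) this join is small, so the $M^2$ pairs examined in a convolution are never needed.

Several ingredients are borrowed. The join bound and its algorithmic form are due to Ngo et al. (2018), and scanning the shortest list goes back to Chiba and Nishizeki (1985). Storing solutions whose proper parts are all optimal is the idea behind the dynamic shortest path algorithm of Demetrescu and Italiano (2004). We also use the logarithmic method of Bentley and Saxe (1980), color-coding (Alon, Yuster and Zwick 1995), and the layered form of color-coding due to Bringmann (2017).

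Section 2 describes the model and existing methods, and Section 3 develops the join. Sections 4 and 5 give the two algorithms. Section 6 discusses payments and lower bounds, and Section 7 lists open problems. The longer proofs are in the Appendix.

## 2. OPEN-CRY AUCTIONS WITH RETRACTION: AN OVERVIEW

### 2.1 Bids and Allocation Rules

There are $d$ item types, with $N_i\ge1$ units of type $i$. Let
$$\Omega=\{q\in\mathbb Z^d: 0\le q_i\le N_i\text{ for all } i\},\qquad M=|\Omega|=\prod_i(N_i+1).$$
We assume $M\ge4$. Logarithms are to base 2, so $d\le\log M$.

A bid has a nonzero demand in $\Omega$, a real total price, and a bidder in $\{1,\dots,n\}$. It is accepted in full or not at all. Under the **OR rule**, an *allocation* is any set of standing bids whose total demand lies in $\Omega$. Under the **XOR rule**, its bids must also come from distinct bidders. XOR bids express every valuation. The OR rule is the special case in which each bid has its own bidder. For $d=1$ it is the knapsack rule.

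The **winner table** gives, for each $q\in\Omega$, an allocation of largest total price among those of total demand exactly $q$, if there is one. Running maxima along the $d$ coordinates then give the best allocation of demand at most $q$, whose price we denote by $\mathrm{OPT}(q)$. The current winners are found at $q=(N_1,\dots,N_d)$.

The auction starts with no bids. An **update** places or retracts one bid, and the table must be ready before the next update is revealed. A modification counts as two updates.

Prices are only added and compared, at unit cost, and every number formed from them is a sum of at most $M$ prices. Our bounds therefore hold on a word RAM for integer prices. The notation $\tilde O$ hides factors polynomial in $\log M$, $\log n$ and the logarithm of the number of standing bids.

### 2.2 Existing Methods

With retraction, no bid can be discarded for good. Even for $N=1$, any bid wins once those above it are withdrawn.

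For distinct items, the standard dynamic program takes time about $3^m$ (Rothkopf, Pekeč and Harstad 1998). Keeping the tables of groups of bidders in a balanced tree gives $O(3^m\log n)$ per XOR update. Fast subset convolution (Björklund et al. 2007) replaces $3^m$ by $2^m$, but at the cost of a factor proportional to the largest integer price.

For identical units under the OR rule, the table can be recomputed in time $\tilde O(N^2)$ (Axiotis and Tzamos 2019), or through a reduction to $(\max,+)$-convolution (Cygan et al. 2019). For polynomially bounded integer prices, recent convolution algorithms make the latter subquadratic (see Seddighin and Seddighin 2026). Zhou (2026) reports the convolution exponent $1.834$, due to Liu. He also reports the exponent $3/2$, due to Xu, in a model with unit-cost arithmetic on integers of unbounded length.

## 3. IDENTIFYING THE CANDIDATE ALLOCATIONS

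We begin with an example. Bidder A offers 3 for one unit or 7 for two, and bidder B offers 5 for one unit or 8 for two. They can share three units in two ways, worth 11 and 12. Whatever the other bidders do, no optimal allocation gives one unit to A and two to B while these four bids stand. So the table of a small group rules out allocations for every larger group. We show that such exclusions leave very few allocations to examine.

A **pool** is a set of *offers*, each with a price and a demand in $\Omega$, the demands being distinct. Fix an order on the pools, and an order on $\Omega$ in which 0 comes first. A **configuration** on a set $I$ of pools chooses one offer from each. Its demand and its price are the sums over the chosen offers.

We rank configurations by price, and break ties in favor of the lexicographically larger list of demands. For $q\in\Omega$, let $T(I)[q]$ be the best configuration of demand $q$, if there is one. These configurations are the **entries** of the table $T(I)$. There are at most $M$ of them.

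**Lemma 1** *(a) If $x$ is an entry of $T(I)$ and $J\subseteq I$, then the restriction of $x$ to $J$ is an entry of $T(J)$. (b) When an offer is deleted, every entry that does not use it remains an entry.*

**Proof:** For (a), the demand of the restriction lies in $\Omega$ because demands are nonnegative. Substituting a better configuration on $J$ with the same demand would preserve the demand of $x$. It would also raise the price of $x$, or preserve the price and raise $x$ lexicographically. This is impossible. For (b), a deletion only removes competitors. □

Partition $I$ into parts $I_0,\dots,I_r$. Call a configuration on $I$ a **candidate** if its demand lies in $\Omega$ and its restriction to $I\setminus I_j$ is an entry of $T(I\setminus I_j)$ for every $j$. By Lemma 1, $T(I)[q]$ is the best candidate of demand $q$.

Listing the candidates is an instance of the following problem. We are given sets $\mathcal R_0,\dots,\mathcal R_r$, where $\mathcal R_j$ consists of tuples indexed by $\{0,\dots,r\}\setminus\{j\}$. Their **join** is the set of tuples indexed by $\{0,\dots,r\}$ whose projection omitting $j$ lies in $\mathcal R_j$ for every $j$. For $y\in\mathcal R_0$ and $1\le j\le r$, let $y_{-j}$ be $y$ without its coordinate $j$, and put
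$$L_j(y)=\{z:(z,y_{-j})\in\mathcal R_j\},\qquad \Phi=\sum_{y\in\mathcal R_0}\ \min_{1\le j\le r}|L_j(y)|. \tag{1}$$
If $(z,y)$ belongs to the join, then $z$ is in each list $L_j(y)$. After sorting the sets $\mathcal R_j$, we can thus find the join by scanning the shortest list of each $y$ and testing its members. This takes $\Phi$ tests in all.

**Lemma 2** *If $r\ge2$ and $|\mathcal R_j|\le H$ for all $j$, then $\Phi\le rH^{1+1/r}$.*

**Proof:** The Loomis–Whitney inequality states that a finite set $Y$ of $r$-tuples satisfies $|Y|^{r-1}\le\prod_{j=1}^r|\{y_{-j}:y\in Y\}|$. For $t>0$, let $Y_t$ be the set of $y\in\mathcal R_0$ all of whose lists are longer than $t$. Lists with different values of $y_{-j}$ come from disjoint subsets of $\mathcal R_j$. Hence each projection of $Y_t$ has at most $H/t$ elements, and $|Y_t|\le\min\{H,(H/t)^{r/(r-1)}\}$. Therefore
$$\Phi=\int_0^\infty|Y_t|\,dt\le H^{1+1/r}+\int_{H^{1/r}}^\infty (H/t)^{r/(r-1)}dt=rH^{1+1/r}.\qquad\square$$

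For large $r$, then, the table of $r+1$ parts follows in almost linear time from the tables of its subsets of $r$ parts.

## 4. UPDATING THE WINNER TABLE WHEN THE WINNERS ARE FEW

The algorithm has two stages. It maintains the tables of all small sets of pools incrementally, and after each update it joins them from scratch.

### 4.1 Small Sets of Pools

Lemma 2 does not help with the first stage, since for three pools it gives only $M^{3/2}$. Instead we store all the candidates. There may be many, but *any one offer lies in at most $M$ of them*, because such a candidate is determined by an entry of the table of the other pools. A deletion therefore destroys few candidates. It also lowers $\Phi$ by at most $M$, and this pays for finding the new ones.

**Lemma 3** *Let $K$ initially empty pools undergo insertions and deletions of offers, and let $2\le r\le\log M$. The tables $T(J)$ of all sets $J$ of at most $r$ pools can be maintained deterministically in amortized time $M(K\log M)^{O(r)}$ per operation.*

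The proof is given in the Appendix.

### 4.2 From Small Sets to the Whole Auction

**Lemma 4** *Given the tables of all sets of at most $r$ pools, where $r\ge 2$, the table of any set of at most $K$ pools can be computed in time $K^{O(r)}\tilde O(M^{1+1/r})$.*

**Proof:** Number the pools of the set $1,\dots,K'$, and write $[i]=\{1,\dots,i\}$. For $i=1,\dots,K'$ in turn, we compute $T([i]\cup J)$ for every $J\subseteq\{i+1,\dots,K'\}$ with $|J|\le r-1$. For $i=1$ these tables are given.

Let $i\ge2$. If $|J|\le r-2$, the table was computed at the previous step, as $T([i-1]\cup(J\cup\{i\}))$. If $|J|=r-1$, partition $[i]\cup J$ into $r+1$ parts, namely $[i-1]$ and the single pools of $J\cup\{i\}$. Omitting $[i-1]$ leaves $r$ pools, whose table is given. Omitting any other part leaves $[i-1]$ and $r-1$ later pools, whose table was computed at the previous step. We list the candidates using Lemma 2 with $H=M$, and keep the best one for each demand.

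There are $K^{O(r)}$ joins, and each tuple has at most $K$ offers. □

**Theorem 1** *Let $k\ge2$ be given in advance, and suppose that no allocation ever has more than $k$ bids. Under the XOR rule, a deterministic algorithm maintains the winner table in amortized time*
$$\tilde O\Big(M\cdot 2^{O\left(\sqrt{\log M\,\cdot\,\log(k\log M)}\right)}\Big) \tag{2}$$
*per update. Within the same time it provides the winner table of the auction with any one specified bidder left out.*

*If the assumption on $k$ fails, every entry produced is still an allocation, and is worth at least as much as every allocation of the same demand with at most $k$ bids.*

**Proof:** No allocation has more than $M$ bids, so we may assume $k\le M$. Put $K=(k+1)^2$. Fredman, Komlós and Szemerédi (1984) give an explicit family of $(k\log n)^{O(1)}$ maps from $\{1,\dots,n\}$ to a set of size $K$ such that every set of at most $k+1$ bidders is mapped injectively by some member. The maps are $x\mapsto(ax\bmod p)\bmod K$, for primes $p=O(k^2\log n)$ and $1\le a<p$.

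For each map we keep $K$ pools. Pool $i$ contains the *null offer*, of demand and price zero. For each nonzero demand it also contains the highest standing bid with that demand, if any, among the bidders mapped to $i$. With a search tree for each pool and demand, an update causes at most one deletion and one insertion of an offer per map.

We maintain the small tables by Lemma 3. After each update, Lemma 4 gives the table of all $K$ pools, and the $K$ tables that omit one pool. For each $q$ we report the best entry over all maps.

A configuration uses at most one bid from each pool, so its bids come from distinct bidders and form an allocation. Conversely, let $X$ be an allocation with at most $k$ bids. Some map sends its bidders to distinct pools. In each of these pools choose the offer with the same demand as the bid of $X$, and choose null offers elsewhere. This configuration has the demand of $X$ and at least its price. Hence the reported entry is at least as good as $X$.

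To leave out bidder $j$, use for each map the table that omits her pool. The same argument applies, with a map that is injective on $j$ together with the bidders of $X$.

The amortized time is $(k\log M)^{O(r)}\tilde O(M^{1+1/r})$, which also covers the initial insertion of the null offers. Put $\kappa=\log(k\log M)$ and $r=\max\{2,\lceil\sqrt{(\log M)/\kappa}\,\rceil\}$. Since $\kappa=O(\log M)$, both $M^{1/r}$ and $(k\log M)^{O(r)}$ are $2^{O(\sqrt{\kappa\log M})}$. This gives (2). □

**Corollary 1** *Under either rule, the winner table of a combinatorial auction of $m$ distinct items can be maintained in deterministic amortized time $\tilde O(2^{m+O(\sqrt{m\log m})})$ per update. For $N$ identical units and $N^{o(1)}$ bidders with arbitrary XOR bids, the time is $N^{1+o(1)}$.*

**Proof:** In the first case take $k=m$. In the second, take $k$ to be the number of bidders. □

## 5. UPDATING THE WINNER TABLE FOR ANY NUMBER OF WINNERS

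We now adopt the OR rule. An allocation may contain as many as $M-1$ bids, and we cannot afford a table for every small set of pools. However, an allocation has many winners only if most of them are small, and small bids have small tables. With $r=2$ in Lemma 2, this saving outweighs the number of tables.

Call $|q|=\sum_iq_i$ the *size* of a demand, and put $U=\sum_iN_i$ and $\mu=M/(1+\max_iN_i)$. Fixing all coordinates except one with the largest supply shows that
$$\text{at most }\mu(R+1)\text{ demands have size in any interval }[a,a+R]. \tag{3}$$
We also have $U<M$ and $\mu U\le dM$.

### 5.1 A Tree of Pools

Fix a constant $c\ge 1$. Let $\lambda$ be the least power of two that is at least $\max\{16,(c+2)\log M+3\}$. Let $U'$ be the least power of two that is at least $U$.

For $0\le j\le\log U'$, *class* $j$ consists of the bids whose size lies in $(2^{j-1},2^j]$. It has $U'/2^j$ *groups*. Each group has $\lambda$ *copies*, and each copy has $\lambda^2$ pools.

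A new bid is sent to a uniformly random group of its class, and to one uniformly random pool in each copy of that group. All these choices are independent. Each pool contains the null offer and, for each demand, the highest standing bid sent to it. An update therefore changes at most one offer in each of $\lambda$ pools.

The pools are the leaves of a tree, ordered from left to right. The tree has two kinds of internal node.

- Each copy is a complete binary tree of **sum nodes** over its pools.
- Each group is a **choice node** whose children are its copies.
- Each class is a complete binary tree of sum nodes over its groups.
- The top of the tree is a complete binary tree of sum nodes over the classes. Empty classes are added to make their number a power of two.

We define the **admissible** configurations of a node recursively. At a leaf, every offer is admissible. At a sum node, we combine any admissible configurations of the two children. At a choice node, we take an admissible configuration of one child and null offers below the others.

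Let $T(v)[q]$ be the best admissible configuration of node $v$ with demand $q\in\Omega$. Each bid can occur at most once in such a configuration, so the entries of $T(\mathrm{root})$ are allocations.

**Lemma 5** *For any fixed set of standing bids, $T(\mathrm{root})$ is a winner table with probability at least $1-M^{-c}$.*

**Proof:** Fix $q$ and an optimal allocation $X$ of demand $q$. If class $j$ has $g$ groups, then $X$ has fewer than $2g$ bids in that class. A given group receives $\lambda$ or more of them with probability at most $\binom{2g}{\lambda}g^{-\lambda}\le2^\lambda/\lambda!\le2^{-\lambda}$. If it receives fewer, each copy puts them in distinct pools with probability at least $1/2$. So all copies fail with probability at most $2^{-\lambda}$.

If every group has a successful copy, then some admissible configuration has demand $q$ and at least the price of $X$. There are fewer than $4M$ groups that can receive bids, and $M$ demands. The total failure probability is at most $8M^22^{-\lambda}\le M^{-c}$. □

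Give each node a **range** $R(v)$. A leaf of class $j$ has range $2^j$. A choice node has the range of its children, and a sum node has twice the range of its children. This is well defined because the root of every class has range $\lambda^2U'$.

Every admissible configuration of $v$ has size at most $R(v)$. The tree has depth $O(\log M)$, and all ranges are powers of two that are at most $\tilde O(U)$. By construction,
$$\text{the number of nodes of range }R\text{ is }\tilde O(U/R). \tag{4}$$

### 5.2 Tables for Pairs of Nodes

For nodes $u,v$ with no common leaf, let $T(u,v)[q]$ be the best combination of an admissible configuration of $u$ and one of $v$ with total demand $q\in\Omega$. Such a pair is **stored** if each member that is not a leaf has range at most twice that of the other member. We maintain $T(v)$ for every node and $T(u,v)$ for every stored pair. The children $v_1,v_2$ of a sum node $v$ form a stored pair, and $T(v)=T(v_1,v_2)$.

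Suppose that a stored pair does not consist of two leaves. Its *expanded* member is a non-leaf member of largest range. If $v$ is the expanded member of $\{u,v\}$ and $v'$ is a child of $v$, then $\{u,v'\}$ is also stored. Indeed, $R(v')\le R(v)\le2R(u)$, and if $u$ is not a leaf then $R(u)\le R(v)\le2R(v')$.

**Lemma 6** *Let $v$ be the expanded member of a stored pair $\{u,v\}$, and let $R\ge R(v)$. Suppose that $T(u)$, $T(v)$ and the tables $T(u,v')$ for the children $v'$ of $v$ are up to date, together with $T(v_1,v_2)$ if $v$ is a sum node. Then all entries of $T(u,v)$ with size in any given interval $[a,a+R]$ can be computed in time $\tilde O((\mu R)^{3/2})$.*

**Theorem 2** *Under the OR rule, for any supplies and any constant $c\ge1$, a randomized algorithm processes each update in worst-case time $\tilde O(M^{3/2})$. If the sequence of updates is independent of its random choices, then after any given update it holds a correct winner table with probability at least $1-M^{-c}$. The prices of the entries are stored explicitly, and the bids of an entry can be listed in time $\tilde O(1)$ each.*

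Both proofs are given in the Appendix. For $d=1$, Theorem 2 is a fully dynamic exact algorithm for the 0-1 knapsack problem, for all capacities up to $N$, with update time $\tilde O(N^{3/2})$.

## 6. DISCUSSION OF SOME PRACTICAL ISSUES

### 6.1 Payments and Order Bids

Write $\mathbf N=(N_1,\dots,N_d)$, and let $\mathrm{OPT}_{-j}$ refer to the auction without bidder $j$. If her winning bid has price $p$, her Vickrey payment is
$$\mathrm{OPT}_{-j}(\mathbf N)-(\mathrm{OPT}(\mathbf N)-p).$$
A new bid from her for demand $q$ raises the optimum exactly when its price exceeds $\mathrm{OPT}(\mathbf N)-\mathrm{OPT}_{-j}(\mathbf N-q)$.

Theorem 1 supplies both quantities, for all winners and all $q$, within the bound (2). An order bid, that is, a proxy with a limit price, can therefore be entered at its limit and shown its current Vickrey payment after every update.

### 6.2 Limits on the Update Time

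With one bid on each of $m$ distinct items, retracting a single bid changes $2^{m-1}$ entries of the table. So Corollary 1 is optimal, up to a factor $2^{o(m)}$, among algorithms that keep the table explicitly.

A barrier remains even if only the current winners are required. Take a set cover instance on $m$ elements whose sets have bounded size. For every nonempty subset $A$ of one of the sets, place an OR bid on $A$ at price $(m+1)|A|-1$. There are polynomially many such bids. If the smallest cover has $t$ sets, the optimum is $(m+1)m-t$.

Amortized time $2^{(1-\varepsilon)m}$ for a fixed $\varepsilon>0$, including initialization, would thus refute the Set Cover Conjecture of Cygan et al. (2016).

### 6.3 Memory

Both algorithms trade memory for speed. Apart from the bids themselves, Theorem 2 uses $\tilde O(M^2)$ words. With $s\ge 1$ standing bids, Theorem 1 uses at most $\min\{s,M\}$ times the bound (2), since each offer lies in at most $M$ candidates of each table. For polynomially many bids on $m$ distinct items this is $2^{m+o(m)}$.

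## 7. CONCLUSION AND FURTHER RESEARCH AREAS

We have shown that in a combinatorial auction of distinct items, a retraction or an XOR bid costs essentially the same, in the amortized sense, as a new OR bid. The same holds in any auction with $M^{o(1)}$ winners. For OR bids with any number of winners we obtained the exponent $3/2$.

We have not obtained almost linear time when the number of winners is a fixed power of $M$. This remains open even for OR bids on one item type. Theorem 2 does not cover XOR bids, because one bidder may then appear in several size classes. It would also be useful to make Theorem 1 worst-case and to reduce the memory of both algorithms.

## 8. APPENDIX

**PROOF of Lemma 3:** We first reduce to tables that undergo only deletions, and then bound the cost of each such table.

*Buckets.* Put $h=\lceil\log M\rceil+1$. Each pool is divided into *buckets*, with at most one at each of the levels $0,\dots,h-1$. A deleted offer is removed from its bucket. To insert an offer, find the least $i$ such that the new offer and the buckets at levels at most $i$ together contain at most $2^i$ offers. Merge them into a new bucket at level $i$. Such an $i$ exists because a pool has at most $M$ offers.

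By minimality, at least half of the offers in the new bucket enter level $i$ for the first time. Levels never decrease. So the total initial size of all buckets ever created is at most $2h$ times the number of insertions.

A *team* is a set of at most $r$ existing buckets from distinct pools. We treat its buckets as pools and maintain its table. At any time a bucket belongs to at most $\Gamma=(Kh+1)^{r-1}$ teams. A team is born with its youngest bucket and is discarded when one of its buckets is merged. In between it undergoes only deletions.

Let $s$ be the initial size of the youngest bucket of a team $I$, and let $\delta$ be the number of deletions from the buckets of $I$ during its life. We claim that the total cost of $I$ is
$$\tilde O\big((s+\delta)M\big). \tag{5}$$

The sum of $s+\delta$ over all teams is at most $2h\Gamma$ times the number of operations. The table of a set $J$ of at most $r$ pools is the entrywise best of the tables of the teams with one bucket from each pool of $J$. All these tables can be formed after each operation in time $\tilde O((Kh+1)^rM)$. Thus (5) proves the lemma.

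*Storing the candidates.* The table of a team of one bucket is the bucket itself. Let $|I|\ge2$, and partition $I$ into single buckets. Teams are processed in order of increasing size, so the tables $T(I\setminus\{B\})$ are up to date when $I$ is processed.

We keep the candidates of $I$ in one search tree per demand, and link each candidate to its offers. After the birth of $I$, and after each deletion from it, we read $T(I)$ off these trees. We also sort $T(I)$ so that the lists in (1) are available to larger teams, and mark its new entries. This costs $\tilde O(M)$ each time.

A candidate containing a given offer of bucket $B$ is determined by its restriction to $I\setminus\{B\}$, which is an entry. So each offer lies in at most $M$ candidates. By Lemma 1(b), deleting an offer destroys only the candidates that contain it. At most $\delta M$ candidates are destroyed in this way. At most $sM$ exist at any time, as each contains an offer of the youngest bucket. Hence at most $(s+\delta)M$ candidates are ever stored.

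*Finding the candidates.* At birth, combine every offer of the youngest bucket with every entry of the table of the other buckets, and test the results. This takes at most $sM$ tests.

After a deletion, any new candidate has a restriction $y$ that is a new entry of $T(I\setminus\{B\})$ for some $B\in I$. For each $B$, apply (1) to the tables of the teams obtained by omitting one bucket from $I$, with $B$ as coordinate 0. Write $L_{B'}(y)$ for the list coming from $T(I\setminus\{B'\})$, where $B'\ne B$, and write $\Phi_B$ for the sum in (1). For every new entry $y$, we scan its shortest list and test the members. This finds all new candidates.

It remains to bound the total length scanned for a fixed $B$. By Lemma 1(b), the deletion of an offer $b$ changes the smaller tables in two steps. First, all tuples using $b$ are erased. Second, the new entries are added.

In the second step no list shrinks, and each new $y$ adds the length of its shortest list to $\Phi_B$. So $\Phi_B$ rises by at least the length scanned.

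In the first step $\Phi_B$ falls by at most $M$. There are two cases.

- Suppose $b\in B$. No tuple $y$ is erased, and each list loses at most the one member $b$. There are at most $M$ tuples $y$.
- Suppose $b\in B'\ne B$. The lists of a tuple $y$ not using $b$ do not change. The tuples $y$ that use $b$ have distinct restrictions to $I\setminus\{B,B'\}$. Their lists $L_{B'}(y)$ therefore come from disjoint subsets of $T(I\setminus\{B'\})$, and have total length at most $M$. This bounds their contribution to $\Phi_B$.

This argument uses only that each set of tuples has at most $M$ members, so it also applies to repeated erasures with no additions in between. Erasing the at most $s$ offers of the youngest bucket would reduce $\Phi_B$ to zero. Hence $0\le\Phi_B\le sM$ at all times.

The total rise of $\Phi_B$ during the life of $I$ is therefore at most $(s+\delta)M$, and so is the total length scanned. Summing over the at most $r\le\log M$ choices of $B$ proves (5). □

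**PROOF of Lemma 6:** The exchange argument of Lemma 1 applies to any combination of admissible configurations of nodes with no common leaf. In particular, an entry of $T(u,v)$ consists of an entry of $T(u)$ and an entry of $T(v)$. We store it as the *split* $(q_u,q_v)$ of its demand. All tables are search trees ordered first by size.

With each entry of a single-node table we store its price and its lexicographic rank within that table. The leaves below a node are consecutive. So two splits are compared by total price, then by the rank at the left node, and then by the rank at the right node. This takes time $\tilde O(1)$. It therefore suffices to generate a short list of valid splits that includes those of the required entries, and to keep the best split for each demand in the interval.

Suppose that $v$ is a choice node. An entry of $T(u,v)$ is then an entry of $T(u,v')$ for one of the $\lambda$ children $v'$. By (3), these tables supply $\tilde O(\mu R)$ splits with size in $[a,a+R]$.

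Suppose that $v$ is a sum node. Consider an entry with size in $[a,a+R]$, and let $q_u,q_1,q_2$ be its demands at $u,v_1,v_2$. By the exchange argument, $(q_u,q_1)$, $(q_u,q_2)$ and $(q_1,q_2)$ are splits stored in $T(u,v_1)$, $T(u,v_2)$ and $T(v_1,v_2)$ respectively. The first two have total size in $[a-R,a+R]$, and the third has total size at most $R$.

By (3), the three tables restricted to these sizes have $O(\mu R)$ entries each. By Lemma 2 with $r=2$, their join can be listed in time $\tilde O((\mu R)^{3/2})$. Each triple in the join gives the valid split $(q_u,q_1+q_2)$, and the required splits are among these. □

**PROOF of Theorem 2:** We maintain all the tables of Section 5.2 exactly, so the probability bound follows from Lemma 5. A table that has never been touched is understood to hold only the all-null entry, and no preprocessing is needed. For a stored pair of two leaves we also keep, for each demand, a search tree of all pairs of offers with that total demand.

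An update changes at most $\lambda$ offers, so it suffices to treat one change. Suppose that the offer of demand $q_0$ at leaf $\ell$ is inserted, deleted or repriced. Only the tables involving $\ell$ or one of its $O(\log M)$ ancestors are affected. We process them in order of increasing number of leaves, taking $T(v_1,v_2)$ just before $T(v)$ for a sum node $v$. The hypotheses of Lemma 6 then hold whenever it is used.

*Single nodes.* At a leaf, the order on $\Omega$ serves as the rank. At a sum node, we copy the table of its pair of children and obtain the ranks by sorting on the two child ranks. At a choice node, we take the best entry of the children for each demand. Here a nonzero entry of an earlier child is lexicographically larger than any entry of a later child, and entries of the same child keep their order. Each affected node costs $\tilde O(M)$.

*Pairs.* Let $\{u,v\}$ be a stored pair in which $u$ is $\ell$ or an ancestor of $\ell$, and put $R=R(v)$. We show that it can be updated in time $\tilde O((\mu R)^{3/2})$. There are three cases.

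1. Both nodes are leaves. The changed offer occurs in at most $\mu(R+1)$ pairs of offers, by (3). We update these in their search trees and read off the affected entries.
2. They are not both leaves, and $R(u)\le2R$. Every entry has size at most $3R$, and the expanded member has range at most $2R$. Lemma 6, applied with $3R$, recomputes the whole table.
3. They are not both leaves, and $R(u)>2R$. Since the pair is stored, $u$ is a leaf. Thus $u=\ell$, and $v$ is the expanded member. Every configuration using the changed offer has size in $[|q_0|,|q_0|+R]$, so only entries in this interval can change. Lemma 6 recomputes them.

By (4), for each $u$ there are $\tilde O(U/R)$ partners of range $R$. Summing over the $O(\log M)$ choices of $u$ and over the powers of two $R\le\tilde O(U)$, the total time is
$$\tilde O\Big(\sum_R\frac UR\,(\mu R)^{3/2}\Big)=\tilde O\big((\mu U)^{3/2}\big)=\tilde O(M^{3/2}).$$

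The bids of an entry are found by descending from the root along the stored splits and choices, skipping subtrees of demand zero. This takes time $\tilde O(1)$ per bid.

Finally, there are $\tilde O(U^2/(RR'))$ pairs with ranges $R$ and $R'$. Each needs $\tilde O(\mu^2RR')$ words, including its search trees. The total is $\tilde O((\mu U)^2)=\tilde O(M^2)$, as stated in Section 6.3. □
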